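# Near-Quadratic Witnesses for Edge-Well-Linked Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chekuri, Khanna and Shepherd showed that a planar graph of maximum degree 4 with a well-linked set of $k$ nodes has a grid minor of order $\Omega(k)$. Thus a structure of size $O(k^2)$ witnesses the connectivity of the graph up to a constant factor. We show that almost the same size suffices without planarity. Every graph of bounded degree with $k$ terminals has a subgraph, with $k^2\,\mathrm{polylog}\,k$ nodes of degree at least 3, that preserves all minimum cuts between sets of terminals within a *constant* factor. The size is optimal up to the polylogarithmic factor.

Two consequences follow. In a graph of arbitrary degree, an edge-well-linked set is witnessed, up to an absolute constant, by $k^2\,\mathrm{polylog}\,k$ edge-disjoint paths. Also, a graph of bounded degree and treewidth $k$ has a topological minor with $k^2\,\mathrm{polylog}\,k$ nodes and treewidth $\Omega(k)$. These are existence results; we give no polynomial time algorithm.

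## 1 Introduction

Let $G=(V,E)$ be an undirected graph, and let $\delta(S)$ denote the set of edges leaving $S\subseteq V$. A set $X$ of $k$ *terminals* is *$\alpha$-well-linked* if $|\delta(S)|\ge\alpha\min\{|S\cap X|,|X-S|\}$ for all $S$. It is *well-linked* if this holds with $\alpha=1$. The planar routing algorithm of Chekuri, Khanna and Shepherd [3] finds a grid minor of order $\Omega(k)$, and deletes edges until such a grid can be reached from $X$. The grid has size $O(k^2)$, and only constant factors are lost.

In general graphs one cannot hope for such a grid, as expanders show. Later work has therefore kept the routing properties of the grid and accepted polylogarithmic losses. We ask about its other two properties. *Does a well-linked set always have some witness that is about as small as the grid and loses only a constant factor?*

The answer is yes, and the same is true for every pattern of terminal cuts. For disjoint node sets $A,B$, let $\nu_G(A,B)$ be the maximum number of node-disjoint $A$–$B$ paths. Let $\lambda_G(A,B)$ be the minimum size of an edge cut separating $A$ from $B$. If $G$ has maximum degree at most $\Delta$, Menger's theorem gives
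$$\nu_G\le\lambda_G\le\Delta\,\nu_G.\tag{1}$$
Edges may be subdivided arbitrarily, so we measure a subgraph by its number of *branch nodes*, those of degree at least 3.

**Theorem 1.1** *There is an absolute constant $c$ with the following property. Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge3$, and let $X$ be a set of $k\ge2$ terminals. Then $G$ has a subgraph $H$ containing $X$, with at most $k^2(\Delta\log k)^c$ branch nodes, such that*
$$\lambda_H(A,B)\ge\frac{\nu_G(A,B)}{c\Delta}\qquad\text{for all disjoint }A,B\subseteq X.$$
*In particular, $H$ preserves both $\lambda$ and $\nu$ between terminal sets within a factor $c\Delta^2$.*

In the $k\times k$ grid with its first row as terminals, any constant factor requires $\Omega(k^2)$ branch nodes (see Section 5). If we count paths in place of branch nodes, no degree bound is needed.

**Corollary 1.2** *Let $X$ be a well-linked set of $k\ge 2$ nodes in an arbitrary graph $G$. There is a multigraph $H$ with $X\subseteq V(H)\subseteq V(G)$ and $k^2\,\mathrm{polylog}\,k$ edges such that $X$ is $\Omega(1)$-well-linked in $H$, and the edges of $H$ can be routed on edge-disjoint paths in $G$.*

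**Corollary 1.3** *A graph of treewidth $k\ge2$ and maximum degree at most $\Delta$ has a topological minor with $k^2(\Delta\log k)^{O(1)}$ nodes and treewidth $\Omega(k/\Delta^2)$.*

### 1.1 Overview of the Construction

A *request* is a pair of disjoint terminal sets whose connectivity must be retained.

1. In a graph with $z$ terminals, a further request can be met by adding $z^2$ edges to a minor. We prove this by counting the parameters of electrical networks.
2. Given a distribution on cuts, we find a *system* of paths that accounts for a constant fraction of the expected terminal connectivity. The system may use many new terminals. However, it comes with a partition of $G$ in which the squared numbers of terminals in the parts sum to $k^2\,\mathrm{polylog}\,k$.
3. By the minimax theorem and matrix concentration, polylogarithmically many systems serve all cuts, up to an error that is a small fraction of the size of the cut in $G$.
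4. The cut-matching game supplies requests that preserve cuts within a polylogarithmic factor. We use this weak guarantee only to absorb the error of Step 3, so its loss affects the size of $H$ and not its quality.

### 1.2 Related Work

The closest work is that of Chekuri and Chuzhoy [1]. In any graph of treewidth $k$, they efficiently find a topological minor of maximum degree 3 with $O(k^4)$ nodes and treewidth $k/\mathrm{polylog}\,k$. They conjecture that size $O(k^2)$ is possible with a polylogarithmic loss. They leave open whether any polynomial size is possible with a constant loss. For graphs of bounded degree, Corollary 1.3 gives a constant loss and near-quadratic size together. They also ask for small cut sparsifiers that are minors. The sparsifiers of size $O(k^3)$ of Chuzhoy [6] and of Kratsch and Wahlström [13] are not subgraphs, and disjoint paths in them need not lift to $G$.

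A deletable edge lemma for general graphs appears in [4]; it does not bound the size of what remains. Xu and Han [19] bound the number of branch nodes needed for several requests, with tight bounds for two. Huynh and van Zwam [11] and Chen and Whittle [5] study two requests in matroids.

We borrow several ideas. Chains of nested separations are used as in [11]. The relation between disjoint paths and minors of electrical response matrices comes from the theory of circular planar networks [7, 8]. The game between cuts and relabellings of nodes is due to Moitra [15]. We also use region growing [9, 14], well-linked decompositions [2], and an uncrossing step of Svitkina and Tardos [17].

**Organization:** Section 2 collects standard tools. Section 3 carries out Step 1, and Section 4 carries out Steps 2 and 3. Section 5 completes the proofs.

## 2 Preliminaries

Parallel edges are allowed, and logarithms are to base 2. To *clean* a graph with terminals, repeatedly delete loops and non-terminals of degree at most 1, and suppress non-terminals of degree 2. This does not change $\lambda$ or $\nu$ between terminal sets. Every remaining non-terminal was a branch node.

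### 2.1 Well-Linked Decomposition

A weighting $w$ of the nodes is *$\alpha$-well-linked in $G[U]$* if $|\delta_{G[U]}(S)|\ge\alpha\min\{w(S),w(U-S)\}$ for all $S\subseteq U$. Decreasing weights preserves this property.

**Lemma 2.1** *Let $w$ be a nonnegative integer weighting of total $t\ge2$. There is a partition of $V$ with at most $t/10$ crossing edges and the following property. If $w'(v)$ is $w(v)$ plus the number of crossing edges at $v$, then $w'$ is $1/(32\log t)$-well-linked in every part.*

**Proof.** Put $\alpha=1/(32\log t)$ and $\beta=8\alpha$. Start with one part, and split a part along a violating cut as long as possible. Suppose the two sides have weights $t_1\le t_2$ before the split, and let $t_0=t_1+t_2$. The new parts have weights at most $(1+\alpha)t_1\le 3t_0/4$ and $t_2+\alpha t_1\le t_0$. Since $(3/4)^\beta\le1-2\alpha$, their $(1+\beta)$th powers sum to at most
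$$t_0^\beta\big[(1+\alpha)(1-2\alpha)t_1+t_2+\alpha t_1\big]\le t_0^{1+\beta}.$$
So $\sum_U w'(U)^{1+\beta}$ never increases. At the end $w'(V)\le t^{1+\beta}=2^{1/4}t<1.2t$, and each crossing edge has added 2 to the total. □

### 2.2 Known Results

**Region growing [9, 14].** Suppose a graph on at most $n$ nodes, $n\ge2$, has nonnegative edge lengths of total $W$. For any $r>0$ its nodes can be partitioned into sets, each within distance $r$ of some node, with $O(W\log n/r)$ crossing edges.

**Räcke's tree [16].** For a connected graph $G$ on $n\ge2$ nodes there is a rooted tree of height $O(\log n)$ with leaf set $V$ and the following property. Give each tree edge $e$ capacity $c_e=|\delta(V_e)|>0$, where $V_e$ is the set of leaves below $e$. Any demands between leaves that are feasible in the tree can be routed fractionally in $G$ with congestion $O(\log^3n)$. By max-flow min-cut, every $S\subseteq V$ is therefore separated from $V-S$ by tree edges of total capacity $O(\log^3 n)|\delta(S)|$.

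**The cut-matching game [12].** On an even number $n$ of points, one player repeatedly names a bisection and the other returns a perfect matching across it. Against any opponent, the first player can ensure with positive probability that, after $O(\log^2n)$ rounds, every partition $(A,B)$ is crossed by at least $\min\{|A|,|B|\}/2$ matching edges.

**Matrix Hoeffding inequality [18].** Take $p$ independent copies of a random symmetric $D\times D$ matrix of norm at most $M$. Their average is at distance at least $\eta$ from its mean, in operator norm, with probability at most $2D\exp(-p\eta^2/32M^2)$.

## 3 Finding a Removable Edge

A *network* $N$ is a multigraph with a set $Z$ of $z$ *legs*. Each leg is attached to one node, and several may share a node. We view a graph with terminals as a network with one leg per terminal. Minors are formed by deleting and contracting edges; legs are retained. For disjoint $A,B\subseteq Z$, $\nu_N(A,B)$ counts node-disjoint paths from nodes carrying legs of $A$ to nodes carrying legs of $B$. A path may be a single node. Edges and legs are both called *elements*.

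**Theorem 3.1** *Let $G$ be a network with $z$ legs. Suppose requests $(A_1,B_1),(A_2,B_2),\dots$ arrive one at a time, each possibly depending on earlier answers. We can answer with minors $N_1,N_2,\dots$ of $G$ such that:*

1. *$\nu_{N_t}(A_t,B_t)=\nu_G(A_t,B_t)$;*
2. *for every request $(A,B)$, the value $\nu_{N_t}(A,B)$ is nondecreasing in $t$;*
3. *$N_t$ has at most $z^2\min\{t,z^2\}$ edges.*

Join the free end of every leg to a common *ground*, and give each element $e$ a conductance $x_e>0$. Components without legs are ignored in all electrical statements. Let $\Gamma_{ab}$ be the potential at the node of leg $b$ when a unit current enters at the node of leg $a$ and leaves at the ground.

Explicitly, let $r_e=\mathbf 1_u-\mathbf 1_v$ for an edge $uv$, and $r_e=\mathbf 1_u$ for a leg at $u$. Write $R_C$ for the matrix with columns $r_e$, $e\in C$. Then
$$\Gamma=R_Z^TQ^{-1}R_Z,\qquad Q=\sum_e x_e r_er_e^T.$$
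Let $Y(N)$ be the Zariski closure of the set of all these matrices $\Gamma$. It is the closure of the image of a rational map, so it is irreducible, of dimension at most $z^2$. Recall that a proper closed subset of an irreducible variety has smaller dimension.

**Lemma 3.2** *If $N'$ is a minor of $N$, then $Y(N')\subseteq Y(N)$. Moreover, $\nu_N(A,B)$ is the maximum rank of the submatrix $\Gamma[A,B]$ over $\Gamma\in Y(N)$.*

**Proof.** The entries of $\Gamma$ are linear combinations of effective resistances among the leg nodes and the ground. As $x_e\to0$ or $x_e\to\infty$, these converge to their values with $e$ deleted or contracted. This proves the first claim.

For the second, it suffices to show that when $|A|=|B|=s$, the determinant of $\Gamma[A,B]$ is not identically zero exactly when $\nu_N(A,B)=s$. Computing the coefficient of $\tau^s$ in $\det(Q+\tau R_BR_A^T)$, directly and by Cauchy–Binet, gives
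$$\det Q\cdot\det\Gamma[A,B]=\sum_C\det(R_C\,|\,R_A)\det(R_C\,|\,R_B)\prod_{e\in C}x_e .$$
This is nonzero exactly when some set $C$, disjoint from $A\cup B$, makes both $C\cup A$ and $C\cup B$ spanning trees of the grounded network. In that case $C$ has $s$ components avoiding the ground. Each carries one leg of $A$ and one of $B$, which gives $s$ disjoint paths. Conversely, given the paths, extend their union with $A$ to a spanning tree and remove $A$ to obtain $C$. □

Call an edge *critical* for $(A,B)$ if at least one of deleting it and contracting it lowers $\nu_N(A,B)$.

**Lemma 3.3** *Let $F$ be a set of more than $z^2$ edges, all critical for one request $(A,B)$. Then some edge of $F$ can be deleted or contracted without changing $Y(N)$.*

**Proof.** Let $s=\nu_N(A,B)$. For a set $S$ of elements, let $\partial S$ be the set of nodes incident both with $S$ and with its complement. By Menger's theorem, $s$ is the minimum of $|\partial S|$ over sets $S$ containing $A$ and disjoint from $B$. Call the minimizers *tight*. Since $|\partial S|$ is submodular, tight sets are closed under union and intersection.

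*A chain of tight sets.* For $e\in F$, take a set $S_e$ with at most $s-1$ boundary nodes in the minor where the connectivity drops. We claim that $S_e$ and $S_e+e$ are both tight in $N$.

- If $e$ was deleted, each end of $e$ becomes a new boundary node for at most one of the two sets. Their boundary sizes therefore sum to at most $2s$.
- If $e$ was contracted, the merged node must be a boundary node, since otherwise one of the two sets would have boundary less than $s$ in $N$. Splitting that node adds at most one to either boundary.

Fix a maximal chain of tight sets. The least tight set omits $e$ and the greatest contains it, so there are consecutive members $S\subset S'$ with $e\in S'-S$. The tight sets $(S\cup S_e)\cap S'$ and $(S\cup(S_e+e))\cap S'$ lie between them and differ exactly in $e$. Hence $S'=S+e$. So every edge of $F$ is a step of the chain on its own.

*Dimensions along the chain.* Fix $s$ disjoint $A$–$B$ paths, each extended by a leg of $A$ and a leg of $B$. For tight $S$, path $i$ has exactly one node $w_i(S)$ in $\partial S$. Its elements before that node lie in $S$, and those after it do not.

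Consider the grounded network formed by $S$ alone. Its *ports* are the nodes of its legs, listed once per leg, followed by $w_1(S),\dots,w_s(S)$. There are at most $z-|B|+s\le z$ ports, all connected to the ground within $S$. Define the potential matrix $\Gamma_S$ on the ports, and its variety $Y_S$, as before.

Let $S\subset S'$ be tight. Contract the edges of $S'-S$ that lie on the paths, and delete its other elements. This turns the network of $S'$ into that of $S$, taking $w_i(S')$ to $w_i(S)$. Thus $Y_S$ lies in the closure of a coordinate projection of $Y_{S'}$, and $\dim Y_S\le\dim Y_{S'}$.

All these dimensions lie between $0$ and $z^2$. So for some step $S\subset S+e$ with $e\in F$ they are equal. At that step the two lists of ports correspond one to one, so $Y_S\subseteq Y_{S+e}$. Irreducibility gives $Y_S=Y_{S+e}$.

*Removing the edge.* Form $N'$ by contracting $e$ if it lies on one of the paths, and deleting it otherwise. Let $T$ be the set of elements outside $S+e$. Then $N$ and $N'$ are obtained by attaching $T$ at the last $s$ ports of $S+e$ and of $S$, respectively.

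In either network, take as unknowns the potentials at the nodes of $T$ and the $s$ currents passing from $T$ into these ports. They satisfy Kirchhoff's law at each node of $T$, and $s$ equations that express the port potentials through the port matrix. This square linear system has a unique solution for positive conductances. By Cramer's rule there is a single rational map $\Phi$, defined at all these points, with
$$\Gamma_N=\Phi(\Gamma_{S+e},x|_T),\qquad\Gamma_{N'}=\Phi(\Gamma_S,x|_T).$$
Since $Y_S=Y_{S+e}$, clearing denominators shows that $\Gamma_N$ and $\Gamma_{N'}$ satisfy the same polynomial identities. Hence $Y(N')=Y(N)$. □

**Proof of Theorem 3.1.** Let $N_0$ be $G$ with every edge deleted. If $N_{t-1}$ already meets request $t$, keep it.

Otherwise write $N_{t-1}=G/C\setminus D$. Starting from $G$, contract edges of $C$ and delete edges of $D$ for as long as some such operation preserves $\nu(A_t,B_t)$. The resulting network has $N_{t-1}$ as a minor, and its remaining edges of $C\cup D$ are all critical.

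Apply Lemma 3.3 to these edges until at most $z^2$ remain. Each application preserves $Y$, and hence all values of $\nu$. The surviving edges stay critical because $\nu$ cannot increase in a minor. Call the result $N_t$.

It has at most $z^2$ more edges than $N_{t-1}$, and $Y(N_t)\supseteq Y(N_{t-1})$. This gives (2) by Lemma 3.2. The inclusion is strict because $\nu(A_t,B_t)$ has increased. So the minor changes at most $z^2$ times. □

**Lemma 3.4** *Let $G$ have $z$ terminals, and let $N$ be a minor with $m$ edges. Then $G$ has a subgraph $H$ containing the terminals, with $O(m+z)$ branch nodes, such that $\nu_H\ge\nu_N$.*

**Proof.** Keep the edges of $N$, and call their ends and the terminals special. In each contracted component, keep a minimal tree joining its special nodes. Such a tree has no more branch nodes than special nodes. □

By requesting all pairs, applying Lemma 3.4 and cleaning, we may assume in Theorem 1.1 that $G$ has $O(k^4)$ nodes. Treating components separately, we may also assume that $G$ is connected. From now on put
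$$\ell=\log(|V|+|E|)=O(\log(\Delta k)),\qquad\alpha=\frac1{64\ell}.$$
Every use of Lemma 2.1 below has $t\le 2(|V|+|E|)$, and so produces $\alpha$-well-linked parts.

## 4 Finding a Few Systems of Paths

For $S\subseteq V$ write $\nu(S)=\nu_G(S\cap X,X-S)$. Let $d_S(u,v)$ be 1 if $S$ contains exactly one of $u,v$, and 0 otherwise.

### 4.1 Bundles and Systems

A *bundle* is a node set $K$ together with $r$ edge-disjoint paths in $G[K]$, where $1\le r\le|E|$. Path $h$ runs from $a_h$ to $b_h$ and may be a single node. We require the $2r$ ends, counted with multiplicity, to be $\alpha$-well-linked in $G[K]$. The *value* of the bundle on $S$ is
$$\frac1r\sum_{g,h}d_S(a_g,b_h)-\frac1r\sum_{g,h}d_S(a_g,a_h).\tag{2}$$

Suppose $S$ contains $x$ of the $a_h$ and $y$ of the $b_h$. Then (2) equals
$$(y-x)(r-2x)/r\le|x-y|.\tag{3}$$
So the value is at most the net flow across the cut, however the ends are paired. The two terms of (2) have absolute values summing to at most $3(x+y)$, and by symmetry to at most $3(2r-x-y)$. By well-linkedness this sum is at most $(3/\alpha)|\delta_{G[K]}(S\cap K)|$.

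A *system* consists of:

- a partition of $V$ into *cells*, with set $F$ of crossing edges;
- a family of bundles on disjoint node sets, each a union of cells;
- a set $Z\supseteq X$ containing the ends of the edges of $F$ and of all bundle paths.

Its *weight* is $\sum_U|U\cap Z|^2$, summed over cells. Its *value* $\mathrm{val}(S)$ is $|F\cap\delta(S)|$ plus the values of its bundles. This depends only on $S\cap Z$. By the preceding paragraph, there are coefficients $D_{uv}$ such that, for every $S$,
$$\mathrm{val}(S)=\sum_{u,v}D_{uv}\,d_S(u,v),\qquad\sum_{u,v}|D_{uv}|\,d_S(u,v)\le\frac4\alpha|\delta(S)|.\tag{4}$$

### 4.2 One Distribution on Cuts

**Lemma 4.1** *There is an absolute constant $c_0$ with the following property. Let $S$ be a random subset of $V$, with $s=\mathbb E\,\nu(S)>0$ and $W=\mathbb E\,|\delta(S)|$. Then some system of weight $O(\ell^3k^2W/s)$ satisfies $\mathbb E\,\mathrm{val}(S)\ge s/c_0$.*

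**Proof.** The function $d=\mathbb E\,d_S$ is a pseudometric in which the edges have total length $W\ge s$. Let $B(v,r)$ denote its closed balls, and put
$$\rho_j=4^j\rho_0,\qquad\rho_0=\frac{s}{32k^2}.$$

We remove *clusters* from $V$ one at a time. Let $R$ be the set of remaining nodes. For $v\in V$, call $(v,j)$ *heavy* if $G[R]$ has $4^j$ edge-disjoint paths from $B(v,\rho_j)$ to the outside of $B(v,\rho_{j+1})$. A pair that is not heavy never becomes heavy.

We run stages $j=J,J-1,\dots,0$, where $J=\lfloor\log_4|E|\rfloor$. Stage $j$ ends when no $(v,j)$ is heavy. Thus during stage $j$ no $(v,j+1)$ is heavy. By Menger's theorem, every $v$ then has an *envelope*, meaning a set $K$ with
$$B(v,\rho_{j+1})\cap R\subseteq K\subseteq B(v,\rho_{j+2})\cap R,\qquad|\delta_{G[R]}(K)|<4^{j+1}.$$

*Tiles.* At the start of stage $j$ we partition $R$ into *tiles*. Their purpose is to keep new terminals from accumulating in one cell.

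Apply region growing to $G[R]$ with lengths $d$ and radius $\rho_{j+1}$. Each class lies in an envelope; replace the class by that envelope if this makes its boundary smaller. If two of the resulting sets $T,T'$ meet, then in $G[R]$
$$|\delta(T-T')|+|\delta(T'-T)|\le|\delta(T)|+|\delta(T')|.$$
So we can remove the intersection from one of them without increasing its boundary. Repeating this gives the tiles. Each tile lies in a ball of radius $\rho_{j+2}$ and has fewer than $4^{j+1}$ boundary edges in $G[R]$. In total, $O(\ell W/\rho_j)$ edges join different tiles.

*The steps of stage $j$.* While some $(v,j)$ is heavy, do the following.

(a) Take its $4^j$ paths and stop each at its first node outside $B(v,\rho_{j+1})$. Take an envelope $K$ of $v$. If a path ends outside $K$, drop its last edge. All the paths now lie in $G[K]$.

(b) Apply Lemma 2.1 to $G[K]$, weighted by the $2\cdot4^j$ path ends. Discard the at most $4^j/5$ paths that use a crossing edge. Each part containing a surviving path is now a bundle.

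(c) Put a *mark* on each end of the paths, of the crossing edges from (b), and of the edges of $\delta_{G[R]}(K)$. This makes at most $11\cdot4^j$ marks. Remove $K$ as a cluster with center $v$.

(d) For each tile that now has at least $4^j$ marks from this stage, remove what remains of it as a cluster. Its center is that of the ball containing the tile.

After stage 0, every component of $G[R]$ lies within distance $\rho_1$ of each of its nodes. Make each component a cluster, centered at one of its nodes.

Let $n_j$ be the number of iterations in stage $j$. A tile gets no more marks once it has been removed, so it receives at most $12\cdot4^j$ marks in the stage. Step (d) removes at most $11n_j$ tiles. Hence the stage creates at most $12n_j$ clusters. Each has radius at most $16\rho_j$, and has fewer than $4^{j+1}$ edges to the nodes that remain after its removal.

Before last edges are dropped, the paths of the stage are edge-disjoint and have length at least $3\rho_j$. Therefore
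$$n_j4^j\le W/\rho_j.\tag{5}$$

*The system and its weight.* Form the cells by subdividing each cluster according to its partition in (b), if it has one, and according to the tiles of every stage at whose start it was present. Let $Z_j$ consist of the nodes marked in stage $j$ and the ends of the edges between tiles of that stage. Put $Z=X\cup\bigcup_jZ_j$. Every edge cut in (d) joins two tiles, so $Z$ contains the ends of all edges between cells. We have therefore defined a system.

By (5), $|Z_j|=O(\ell W/\rho_j)$. A cell meeting $Z_j$ lies in one tile of stage $j$, so it contains at most $16\cdot4^j$ nodes of $Z_j$. Consequently
$$\sum_U|U\cap Z_j|^2\le16\cdot4^j|Z_j|=O(\ell W/\rho_0).$$
There are $O(\ell)$ stages. By the triangle inequality in $\ell_2$, the weight is $O(k^2+\ell^3W/\rho_0)=O(\ell^3k^2W/s)$.

*A lower bound on the value.* Let $\Lambda=\sum_jn_j4^j\rho_j$, and let $d(F)$ be the total length of the edges between cells. Consider a surviving path $h$ from an iteration $(v,j)$. Let $\epsilon_h$ be the length of its dropped edge, or 0 if none was dropped. Every start $a_g$ in its bundle is within $\rho_j$ of $v$, while $d(v,b_h)\ge4\rho_j-\epsilon_h$. Hence
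$$d(a_g,b_h)-d(a_g,a_h)\ge\rho_j-\epsilon_h.$$
The dropped edges are distinct members of $F$. So the bundles have total expected value at least $\frac45\Lambda-d(F)$. If their total expected value is negative, discard them all. In either case,
$$\mathbb E\,\mathrm{val}(S)\ge\max\{d(F),\tfrac45\Lambda\}.\tag{6}$$

*An upper bound on $s$.* Let $\pi$ map each node to the center of its cluster. Each of the $\nu(S)$ disjoint paths either crosses the cut defined by $\pi^{-1}(S)$, or has an end $x\in X$ with $d_S(x,\pi x)=1$. Taking expectations,
$$s\le\sum_{uv\in E}d(\pi u,\pi v)+\sum_{x\in X}d(x,\pi x).$$

Charge an edge between two clusters to the one removed first. If this happened in stage $j$, both clusters have radius at most $16\rho_j$, so $d(\pi u,\pi v)\le d(u,v)+32\rho_j$. At most $48n_j4^j$ edges are charged in that stage. The first sum is therefore at most $d(F)+1536\Lambda$.

In a stage with $4^j\ge k$, the terminals removed contribute at most $16n_j4^j\rho_j$ to the second sum. Every other terminal contributes at most $16k\rho_0$. The second sum is thus at most $16\Lambda+s/2$.

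It follows that $s/2\le d(F)+1552\Lambda$. Together with (6), this proves the lemma. □

### 4.3 All Cuts at Once

**Lemma 4.2** *For every $L\ge1$ there are $p=O(L^2\ell^{11})$ systems, each of weight $O(L\ell^3k^2)$, such that for all $S\subseteq V$,*
$$\nu(S)\le\frac{c_0}p\sum_{t=1}^p\mathrm{val}_t(S)+\frac2L|\delta(S)|.$$

**Proof.** For every distribution on sets $S$, some system of weight $O(L\ell^3k^2)$ gives
$$c_0\,\mathrm{val}(S)+|\delta(S)|/L-\nu(S)$$
nonnegative expectation. If $W<Ls$, this is Lemma 4.1. Otherwise take the system with one cell, no bundles and $Z=X$. There are finitely many systems and sets. So the minimax theorem gives a distribution on systems of this weight such that
$$\nu(S)\le c_0\,\mathbb E\,\mathrm{val}(S)+|\delta(S)|/L\qquad\text{for every }S.\tag{7}$$

We sample from this distribution. Take Räcke's tree, of height $h=O(\ell)$. For nodes $u,v$, define a vector on tree edges by $\chi_{uv}(e)=\mathbf 1[u\in V_e]-\mathbf 1[v\in V_e]$. It has at most $2h$ nonzero entries. Associate with each system the quadratic form
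$$\Psi(g)=\sum_{u,v}D_{uv}\langle\chi_{uv},g\rangle^2.$$
Cauchy–Schwarz, followed by (4) for the sets $V_e$, gives
$$|\Psi(g)|\le2h\sum_eg_e^2\sum_{u,v}|D_{uv}|\,d_{V_e}(u,v)\le\frac{8h}\alpha\sum_ec_eg_e^2.$$
In the coordinates $\sqrt{c_e}\,g_e$, the form is therefore a symmetric matrix of norm $O(\ell^2)$ and dimension at most $h|V|$. By the matrix Hoeffding inequality there are $p$ systems whose average form satisfies
$$\Big|\frac1p\sum_t\Psi_t(g)-\mathbb E\,\Psi(g)\Big|\le O\big(\ell^2\sqrt{\ell/p}\big)\sum_ec_eg_e^2\qquad\text{for all }g.$$

Given $S$, extend its indicator to a 0/1 function $f$ on the tree, using a minimum tree cut. Let $g_e$ be the value of $f$ at the lower end of $e$ minus its value at the upper end. Then $\langle\chi_{uv},g\rangle=f(u)-f(v)$, so $\Psi(g)=\mathrm{val}(S)$ for every system. Also $\sum_ec_eg_e^2=O(\ell^3)|\delta(S)|$.

For a suitable $p=O(L^2\ell^{11})$, the sampling error is at most $|\delta(S)|/(c_0L)$. Substituting in (7) finishes the proof. □

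## 5 Proofs of Theorem 1.1 and Corollaries 1.2 and 1.3

We first obtain the weak guarantee of Step 4.

**Lemma 5.1** *There is a number $q=O(\Delta\ell^4)$, depending only on $\Delta$ and $\ell$, with the following property. Let a terminal set $Z_U$ be $\alpha$-well-linked in $G[U]$. After at most $q$ suitable requests, the minor $N$ of $G[U]$ given by Theorem 3.1 satisfies*
$$\nu_N(A,B)\ge\frac{\min\{|A|,|B|\}}{4q}\qquad\text{for every partition }(A,B)\text{ of }Z_U.$$

**Proof.** Assume $|Z_U|\ge2$. By (1), disjoint terminal sets $A',B'$ of equal size are joined by at least $\alpha|A'|/\Delta$ node-disjoint paths. Remove the ends of these paths and repeat. This partitions $(A',B')$ into $O(\Delta\ell^2)$ pairs of equal-sized sets, each fully linked in $G[U]$.

If $|Z_U|$ is even, play the cut-matching game on $Z_U$. Split each bisection as above and request its pairs. The paths in each answering minor define a partial matching. We return the union of these partial matchings. If $|Z_U|$ is odd, play twice, omitting a different terminal each time. In both cases we make at most $q=O(\Delta\ell^4)$ requests.

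After successful play, every partition $(A,B)$ is crossed by at least $\min\{|A|,|B|\}/4$ matching edges. One request supplies at least a $1/q$ fraction of them, and its paths are disjoint in the minor that answered it. Part (2) of Theorem 3.1 carries this bound to all later minors. □

**Proof of Theorem 1.1.** Take the $p$ systems of Lemma 4.2 with $L=4\Delta q$. Form the common refinement of their cell partitions, and let $Z$ be the union of their terminal sets. By Cauchy–Schwarz, the sum of $|U\cap Z|^2$ over the refined cells is $O(p^2L\ell^3k^2)$.

In each refined cell containing at least two nodes of $Z$, apply Lemma 2.1 to the indicator of $Z$. Call the resulting sets, and the other refined cells, *parts*. For a part $U$, let $Z_U$ consist of its nodes that belong to $Z$ or have a neighbor in another part. Then $Z_U$ is $\alpha$-well-linked in $G[U]$, and
$$\sum_U|Z_U|^2=O(p^2L\ell^3k^2).\tag{8}$$

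*The requests.* In each part, first make the requests of Lemma 5.1. Then make at most $\Delta$ requests for each system, as follows.

At most one bundle of the system contains $U$. Orient its paths from $a_h$ to $b_h$, and keep the arcs inside $U$. The *excess* of a node, its outdegree minus its indegree, is zero outside $Z_U$. Balance the digraph by adding auxiliary arcs from nodes of negative excess to nodes of positive excess. Then add loops until all indegrees and outdegrees equal $\Delta$.

By König's theorem the arcs split into $\Delta$ families of node-disjoint cycles. Let $A_i$ and $B_i$ be the heads and tails of the auxiliary arcs in family $i$. These are disjoint subsets of $Z_U$ of equal size. Removing the auxiliary arcs shows that they are fully linked in $G[U]$. The excess equals $\sum_i(\mathbf 1_{A_i}-\mathbf 1_{B_i})$. Request all the pairs $(A_i,B_i)$.

*The subgraph.* Convert the final minor in each part to a subgraph by Lemma 3.4. Let $H$ be the spanning subgraph of $G$ consisting of these subgraphs and all edges between parts. By Theorem 3.1 and (8), its number of branch nodes is
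$$O\Big((q+p\Delta)\sum_U|Z_U|^2\Big)=O(\Delta^{15}\ell^{64}k^2).$$

*Its cuts.* Fix $S\subseteq V$. Consider a bundle on a node set $K$. Inside each part of $K$, replace its flow by the $\Delta$ requested linkages in $H$. Retain its flow on edges between parts. This gives a flow in $H[K]$ with the same excess at every node and congestion at most $\Delta$. By (3), the value of the bundle is at most $\Delta|\delta_{H[K]}(S\cap K)|$. The bundles of one system are disjoint, and its crossing edges belong to $H$. Hence
$$\mathrm{val}_t(S)\le(\Delta+1)|\delta_H(S)|\qquad\text{for every }t.\tag{9}$$

Now form $S^*$ from $S$ by moving, in every part $U$, all nodes of $U-Z_U$ to a side containing at least half of $Z_U$. Let $m_U=\min\{|Z_U\cap S|,|Z_U-S|\}$. Then $S^*$ cuts at most $\Delta m_U$ edges of $G[U]$. By Lemma 5.1, $S$ cuts at least $m_U/(4q)$ edges of $H[U]$. The two sets cut the same edges between parts. Therefore
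$$|\delta_G(S^*)|\le L|\delta_H(S)|.\tag{10}$$

Since $S$ and $S^*$ agree on $Z$, they have the same value in each system, and $\nu(S)=\nu(S^*)$. Apply Lemma 4.2 to $S^*$ and use (9) and (10):
$$\nu(S)\le\big(c_0(\Delta+1)+2\big)|\delta_H(S)|.$$
Finally, let $S$ define a minimum $A$–$B$ cut of $H$. Then $\nu_G(A,B)\le\nu(S)=O(\Delta)\lambda_H(A,B)$. The last sentence of the theorem follows from (1). □

**Proof of Corollary 1.2.** The grid expansion of [3, Section 2.2] replaces each node by a grid and gives a graph $G^+$ of maximum degree 4. By [3, Lemma 2.2], $X$ corresponds to a well-linked set $X^+$, with one node in the grid of each terminal.

Apply Theorem 1.1 to $G^+$ and clean the result. We obtain a graph $H'$ with $k^2\,\mathrm{polylog}\,k$ edges in which $X^+$ is $\Omega(1)$-well-linked. Form $H$ by identifying nodes from the same grid and deleting loops. Every cut of $H$ lifts to a cut of $H'$ of the same size. The edges of $H'$ represent edge-disjoint paths of $G^+$. These project to edge-disjoint trails of $G$, which contain the required paths. □

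**Proof of Corollary 1.3.** A graph of treewidth $k$ has a set $X$ of $k$ nodes in which any two subsets of equal size are fully linked by node-disjoint paths (see [10]). Apply Theorem 1.1 to $X$ and clean the result. This gives a topological minor $H$ of the stated size.

If $H$ has treewidth $w$, the balanced separator property gives a partition $(A,B)$ of $X$ with $|A|,|B|\ge\lfloor k/3\rfloor$ and $\nu_H(A,B)\le w+1$. Thus $w+1\ge\lfloor k/3\rfloor/(c\Delta^2)$. □

The same argument gives the lower bound stated in the introduction. Suppose a subgraph of the $k\times k$ grid preserves the cuts of the first row within a constant factor. After cleaning it is planar and has treewidth $\Omega(k)$. By the planar separator theorem it has $\Omega(k^2)$ nodes, and all but $k$ of them are branch nodes.

## 6 Concluding Remarks

We have made no attempt to reduce the power of the logarithm, and we do not know whether $O(k^2)$ branch nodes suffice. The proof does not give a polynomial time algorithm, since it ranges over exponentially many requests and cuts.

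The degree bound in Theorem 1.1 and Corollary 1.3 comes from passing between edge cuts and node cuts. We leave open whether a constant fraction of the treewidth can always be kept in a minor of near-quadratic size when degrees are unbounded.
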